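\documentclass[11pt]{llncs}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{palatino}

\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rev}{\mathrm{Rev}}

\title{Equilibrium Welfare Guarantees for the Simultaneous\\ Multiple-Round Ascending Auction with Rebates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Bousquet, Cai and Vetta bounded the welfare loss of the simultaneous multiple-round auction (SMRA) for bidders who follow prescribed myopic strategies. They also showed that complementarities between two items can make the loss unbounded. When bidders are strategic, the loss is unbounded even for additive valuations.

We show that two changes to the rules give a guarantee in \emph{every} equilibrium. First, a bidder who raises a price is credited with a fixed share of the raise, and keeps this rebate if she is outbid. Second, the auction stays open for a minimum number of rounds, in which jump bids are allowed and no activity rule applies. Suppose that $n$ bidders have private values, and that each valuation is $k$-near-submodular or MPH-$k$. This includes any bidder who wants at most $k$ items. With rebate rate $1-\frac1{2k}$ and a minimum of $\lceil 2k\ln n/\eta\rceil$ rounds, every Bayes--Nash equilibrium attains a $\frac{1-\eta}{4k}$ fraction of the optimal expected welfare, up to a term that vanishes with the bid increment. Types may be arbitrarily correlated, and bidders may signal, retaliate and overbid. No rebate rate guarantees a welfare ratio below $4k-4$.

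The main tool is a price discovery lemma that holds whatever the other bidders choose to reveal. For XOS valuations and rebate rate $\frac12$, we use it to determine the welfare ratio, up to a constant factor, for every minimum length. The ratio is $\Theta(\log n/\log\log n)$ under the usual closing rule, and is bounded precisely when the minimum length is $\Omega(\log n)$. Finally, in competitive XOS markets, a small rebate and a long enough auction make the revenue of every equilibrium nearly equal to the optimal welfare.

\vspace{5pt}
\noindent{\bf Keywords:} ascending auctions, SMRA, price of anarchy, exposure problem, price discovery.
\end{abstract}

\section{Introduction}

Governments have sold spectrum with the Simultaneous Multiple-Round Auction (SMRA) since 1994. All items are on sale at once, each item carries a \emph{standing high bid}, and bidding continues until a round passes with no new bid. The usual argument for running many rounds is \emph{price discovery}: a bidder who watches the prices learns which items she should pursue.

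Under truthful bidding the auction is well understood. For gross substitutes it maximizes social welfare~\cite{Mil00}, and for submodular valuations it attains half of the optimum~\cite{FKL12}. Bousquet, Cai and Vetta~\cite{BCV15} proved a welfare ratio of $1+\alpha$ for $\alpha$-near-submodular valuations, and gave similar bounds for two other myopic strategies. They also identified two obstacles to going further.

The first is the \emph{exposure problem}. A bidder who wants a package may be outbid on one part of it and be left to pay for the rest. This makes the welfare ratio unbounded with only two items~\cite{BCV15}. The combinatorial clock auction avoids exposure by taking package bids. If truthful bidders want at most $k$ items each, a variant of it has welfare ratio $O(k^2\log n\log^2m)$ and $\Omega(k\log m/\log\log m)$, for $n$ bidders and $m$ items~\cite{BCHV16}.

The second obstacle is that bidders are strategic. The rounds that let them learn also let them retaliate, and the threat of retaliation sustains tacit collusion~\cite{BL02,CS00,Mil00}. Bounds on equilibrium welfare, that is, on the \emph{price of anarchy}, have therefore concentrated on one-shot stand-ins for the SMRA. Simultaneous first-price auctions have price of anarchy at most $2$ for subadditive valuations~\cite{FFGL13} and at most $2k$ for MPH-$k$ valuations~\cite{FFI15}. Babaioff et al.~\cite{BLNP14} treat the game in which reported valuations are cleared at Walrasian prices. Dynamic formats can behave much worse: selling items one after another has linear price of anarchy~\cite{FLS13}.

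A one-shot auction has no price discovery, and these Bayesian bounds for simultaneous auctions require \emph{independent} types. Under correlation the price of anarchy of sealed item bidding can be polynomial~\cite{BR11,FFGL13}. Indeed, Dobzinski, Nisan and Oren~\cite{DNO14} showed that every one-round protocol with short messages loses a polynomial factor for XOS valuations. They gave good protocols with logarithmically many rounds for obedient bidders, and asked what can be done once incentives are taken into account.

So it takes several rounds to cope with correlation, and several rounds invite retaliation. Can an open ascending auction with item bids guarantee high welfare when its bidders are strategic, have correlated types, and regard the items as complements?

\subsection{Our Results}

The answer is {\sc yes}, and it suffices to alter the payment rule and the closing rule of the SMRA. Fix $0<\tau\le1$ and an integer $R\ge1$. In the \emph{$(\tau,R)$-SMRA}, a bidder whose bid lifts a price by $\Delta$ receives a \emph{rebate} of $(1-\tau)\Delta$. She keeps it whether or not she wins the item. In addition, the auction cannot close before round $R$. There are no package bids and no withdrawals, and the auctioneer never runs a deficit. The $(1,1)$-SMRA is the ordinary SMRA with jump bids.

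We measure complementarities by the cost of insuring a set against the loss of its items. For a vector $b$, write $b(S)=\sum_{j\in S}b_j$. A vector $b\ge0$, supported on $S$, is a \emph{cover} of $S$ for the valuation $v$ if
\begin{equation}\label{eq:cover}
v(S)-v(H)\ \le\ b(S\setminus H)\qquad\text{for all } H\subseteq S.
\end{equation}
For $k\ge1$, we call $v$ \emph{$k$-coverable} if every set $S$ has a cover with $b(S)\le k\cdot v(S)$. Submodular and XOS valuations are $1$-coverable, and $\alpha$-near-submodular valuations are $\alpha$-coverable. MPH-$k$ valuations are $k$-coverable; hence so is the valuation of any bidder who wants at most $k$ items (Lemma~\ref{lem:classes}).

The following conventions apply to all of our theorems. There are $n\ge4$ bidders and each knows her own valuation. Types are drawn from an arbitrary joint distribution with finite support, which the auctioneer need not know. Jump bids are allowed and there is no activity rule. Guarantees are stated up to an additive rounding term of at most $\epsilon mn$, where $\epsilon$ is the bid increment. We write $W$ for the expected welfare of an equilibrium and $\OPT$ for the expected optimal welfare. The \emph{welfare ratio} is $\OPT/W$. Our main result is proved in Section~\ref{sec:main}.

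\begin{theorem}\label{thm:main}
If valuations are $k$-coverable, then every Bayes--Nash equilibrium of the $(\tau,R)$-SMRA satisfies
\[
W\ \ge\ \tau\cdot\Big(1-k\tau-\frac{k\ln n}{R}\Big)\cdot\OPT .
\]
In particular, $W\ge\frac{1-\eta}{4k}\cdot\OPT$ when $\tau=\frac1{2k}$ and $R\ge 2k\ln n/\eta$, for any $\eta>0$.
\end{theorem}

Strategies here may depend upon the whole history, and no assumption about overbidding is made. We know of no earlier guarantee of this kind for an open ascending auction of heterogeneous items. The ratio is within a factor of about two of the sealed-bid bound of~\cite{FFI15}, without the need for independence. For bidders who want at most $k$ items, it is asymptotically smaller than the ratio of the clock auction of~\cite{BCHV16} under truthful bidding. The dependence upon $k$ and $\tau$ is almost tight.

\begin{theorem}\label{thm:tight}
Fix $\tau$, $R$ and an integer $k\ge1$. There are Bayes--Nash equilibria of the $(\tau,R)$-SMRA with four MPH-$k$ bidders whose welfare ratios behave as follows as $\epsilon\to0$.\\
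(i) If $\tau<1/k$, they are at least $\frac{1-\tau}{\tau(1-k\tau)}-o(1)$, where $\frac{1-\tau}{\tau(1-k\tau)}>4k-4$.\\
(ii) If $\tau\ge1/k$, they tend to infinity.
\end{theorem}

The two changes to the rules have separate roles. The rebate lets a bidder place a bid that no \emph{later} retaliation can spoil. The minimum length protects her from bids made in the \emph{same} round, which under correlation may fall on exactly the items she chooses. We show that such bids can hurt her only by teaching her where she belongs in the optimal allocation, and that there are only about $\ln n$ rounds' worth of this to learn.

How many rounds does price discovery require? Section~\ref{sec:rounds} settles this for XOS valuations.

\begin{theorem}\label{thm:rounds}
Let $Q$ be the least positive integer with $Q^{R+Q}\ge n$. The worst welfare ratio of a Bayes--Nash equilibrium of the $(\frac12,R)$-SMRA with $n$ XOS bidders lies between $\frac{Q-1}{4}$ and $4Q+4$.
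\end{theorem}

Thus, under the usual closing rule $R=1$, the rebate alone gives a ratio of $\Theta(\log n/\log\log n)$. The ratio is bounded if and only if $R=\Omega(\log n)$. The equilibria behind the lower bounds in Theorems~\ref{thm:tight} and~\ref{thm:rounds} use threats, and we do not claim that they are sequentially rational. The guarantees, of course, apply to every refinement of Bayes--Nash equilibrium.

A seller may worry about the cost of the rebates. Call a market \emph{$K$-competitive} if every type profile has $K$ optimal allocations such that no bidder receives items in more than one of them. This holds, for example, if bidders come in groups of $K$ with a common valuation. The ordinary SMRA can have negligible revenue in such a market, however large $K$ is (Section~\ref{sec:bad}). In Section~\ref{sec:revenue} we show that a small rebate rules this out.

\begin{theorem}\label{thm:revenue}
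In a $K$-competitive market with XOS valuations and $K\ge2$, every Bayes--Nash equilibrium of the $(1-\frac1{\sqrt K},R)$-SMRA has expected revenue, net of rebates, at least
$\big(1-\frac{2}{\sqrt K}-\frac{\ln n}{R}\big)\cdot\OPT$.
\end{theorem}

Several ingredients have a history. Paying bidders to raise the price is the idea of the Amsterdam premium auction~\cite{GO04}, which has been tested as a remedy for collusion in single-item sales~\cite{HOO11}. Displaced bidders are compensated in online auctions with cancellations~\cite{CFMP09}. Bidding an XOS clause in an ascending process goes back to~\cite{DNS10}. Covers are a form of the balanced prices of D\"utting et al.~\cite{DFKL17}, who obtain a ratio of $4k-2$ for MPH-$k$ valuations by posting prices computed from known independent priors. Deviations that target a resampled optimal allocation are standard for independent types~\cite{Rou12,Syr12}. We resample from a posterior that evolves during the auction, and trade loss against learning in the spirit of the analysis of Thompson sampling by Russo and Van Roy~\cite{RV16}.

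\section{The Simultaneous Multiple-Round Auction with Rebates}\label{sec:model}

There are $n$ bidders and a set $\Omega$ of $m$ items. Each valuation $v_i$ is non-decreasing, with $v_i(\emptyset)=0$, and utilities are quasi-linear. Bids are multiples of $\epsilon$. To keep the game finite they are capped at $M$, an arbitrary multiple of $\epsilon$ that is at least every possible value $v_i(\Omega)$. Throughout, $\beta=1-\tau$ is the rebate rate and $x^+=\max(x,0)$.

Let $p^t_j$ be the standing high bid on item $j$ at the \emph{end} of round $t$. Let $S_i^t$ be the \emph{provisional set} of items on which bidder $i$ then holds the standing high bid.
\vspace{5pt}

\noindent\underline{The $(\tau,R)$-SMRA mechanism}:
We start from $p^0=0$ and $S_i^0=\emptyset$. In round $t=1,2,\dots$ the bidders move simultaneously. Each may bid on any items, including those she holds, and a bid on $j$ must exceed $p_j^{t-1}$. If an item receives new bids then the highest becomes the standing high bid. Ties are broken by any rule, possibly at random.

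Let $q^t_{ij}$ be the maximum of $p_j^{t-1}$ and the bids placed on $j$ in round $t$ by bidders other than $i$. This is the price that $j$ would have reached without $i$. A bid of $x$ by $i$ on $j$ earns the rebate
\[
\beta\cdot(x-q^t_{ij})^+ .
\]
Let $c_i^t$ be the total rebate earned by $i$ in the first $t$ rounds.

The auction closes at the end of the first round $T\ge R$ in which no bid is made. Bidder $i$ receives $S_i^T$ and pays $p^T(S_i^T)-c_i^T$, which may be negative. After each round she learns the prices, her provisional set, and whether the auction has closed. She may be told more than this. For $t>T$, we give prices, provisional sets and rebate totals their final values.
\vspace{5pt}

Every item with a positive price has a provisional winner. So the provisional revenue is
\[
\Pi^t\ =\ \sum_i\big(p^t(S_i^t)-c_i^t\big)\ =\ p^t(\Omega)-\sum_ic_i^t .
\]
In round $t$, at most one bidder earns a rebate on $j$, and it is at most $\beta(p_j^t-p_j^{t-1})$. This gives the following.

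\begin{observation}\label{obs:revenue}
The provisional revenue $\Pi^t$ is non-decreasing in $t$, and $\Pi^t\ge\tau\cdot p^t(\Omega)$. \qed
\end{observation}

\subsection{Strategic Bidding in the SMRA}

A type profile $\theta=(\theta_1,\dots,\theta_n)$ is drawn from a common prior. The type $\theta_i$ determines $v_i$, and may contain any further information about the other bidders. A strategy chooses bids, possibly at random, as a function of the bidder's type and of all that she has done and observed. A strategy profile is a \emph{Bayes--Nash equilibrium} if no bidder can raise her expected utility by changing her strategy. The game is finite, so an equilibrium exists.

For a given equilibrium, let $U_i$ be the expected utility of bidder $i$. Put $P=\E[p^T(\Omega)]$ and $\Rev=\E[\Pi^T]$. Then $\sum_iU_i=W-\Rev$. A bidder can always abstain, so $U_i\ge0$. By Observation~\ref{obs:revenue},
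\begin{equation}\label{eq:WP}
W\ \ge\ \Rev\ \ge\ \tau P .
\end{equation}

\subsection{A Bad Example}\label{sec:bad}

Without rebates there is no equilibrium guarantee. The example is a simple version of the collusive equilibria in~\cite{BL02,Mil00}. Let $\tau=1$ and let bids be public. There are $n$ identical additive bidders. Item $a$ has value $1$, and items $y_1,\dots,y_n$ have value $2\epsilon$ each. In the first round, bidder $i$ bids $\epsilon$ on $y_i$, and then she stops. After any departure from this plan, everyone bids her value on every item that is priced below it.

Following the plan yields utility $\epsilon$. After a departure, no bidder can obtain any item for less than its value, so joining the punishment costs nothing. Hence this is a subgame perfect equilibrium, for every $R$. Nobody ever bids above her value, so the strategies are secure in the sense of~\cite{BCV15}. The market is $n$-competitive and $\OPT\ge1$, but the welfare is $2n\epsilon$.

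\section{Guarantees for the SMRA under Equilibrium Bidding}\label{sec:main}

In Section~\ref{sec:exposure} we show how the rebate protects a bidder from later bids. In Section~\ref{sec:discovery} we deal with simultaneous bids. We deduce Theorem~\ref{thm:main} in Section~\ref{sec:welfare}, and prove Theorem~\ref{thm:tight} in Section~\ref{sec:tight}.

\subsection{An Exposure Guarantee}\label{sec:exposure}

A valuation $v$ is \emph{$\alpha$-near-submodular} if $v(B\cup j)-v(B)\le\alpha\,(v(A\cup j)-v(A))$ whenever $A\subseteq B$ and $j\notin B$. It is \emph{MPH-$k$}~\cite{FFI15} if it is a maximum of functions of the form $f(H)=\sum_{e\subseteq H}w_e$, where $w_e\ge0$ and $e$ ranges over non-empty sets of at most $k$ items. The class MPH-$1$ is called \emph{XOS}, and it contains the submodular valuations.

\begin{lemma}\label{lem:classes}
An $\alpha$-near-submodular valuation is $\alpha$-coverable. An MPH-$k$ valuation is $k$-coverable.
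\end{lemma}
\begin{proof}
For the first statement, order $S$ and let $S_{<j}$ be the set of items before $j$. Put $b_j=\alpha\,(v(S_{<j}\cup j)-v(S_{<j}))$, so that $b(S)=\alpha\, v(S)$. Add the items of $S\setminus H$ to $H$ in order. Item $j$ is added to a superset of $S_{<j}$, so it contributes at most $b_j$. This gives~\eqref{eq:cover}.

For the second, take a function $f\le v$ of the above form with $f(S)=v(S)$. Put $b_j=\sum_{e:\,j\in e\subseteq S}w_e$. Then $b(S)\le k\,v(S)$, and $v(S)-v(H)\le f(S)-f(H)\le b(S\setminus H)$. \qed
\end{proof}

Every cover has $b(S)\ge v(S)$, as we see by taking $H=\emptyset$. Truncating the entries of a cover at $v(S)$ leaves a cover, so we may take them to be at most $M$. We also take them to be multiples of $\epsilon$. If they are not, we round them up. This adds at most $\epsilon m$ to each bidder's cover, and is the only source of the rounding term $\epsilon mn$, which we omit from now on.

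To see the effect of bidding a cover, suppose a bidder has value $1$ for a pair of items and $0$ for either one alone. Let $\tau=\frac14$. If she lifts both prices from $0$ to $1$, her rebate is $\frac32$. Her utility is then $\frac12$ if she keeps both items, $\frac12$ if she keeps one, and $\frac32$ if she keeps neither. So no later bid can hurt her.

Now fix an equilibrium. Unless we say otherwise, random variables refer to equilibrium play. Let $\F_i^t$ be the information of bidder $i$ at the end of round $t$, with $\F_i^t=\F_i^{t-1}$ once the auction has closed. Let $O_r=\one[T\ge r]$ indicate that round $r$ takes place. Note that $O_r$ is determined by $\F_i^{r-1}$.

\begin{lemma}\label{lem:deviation}
Fix $r\ge1$. Let each bidder $i$ choose a set $S_i$ and a cover $b_i$ of $S_i$ for $v_i$, using only $\F_i^{r-1}$ and fresh private randomness. Then
\[
W\ \ge\ \sum_i\E\Big[O_r\cdot\Big(v_i(S_i)-b_i(\Omega)+\beta\sum_j(b_{ij}-q^r_{ij})^+\Big)\Big].
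\]
\end{lemma}
\begin{proof}
Consider the following deviation by bidder $i$. She follows her equilibrium strategy for $r-1$ rounds. If round $r$ takes place, she bids $b_{ij}$ on each item $j$ with $b_{ij}>p_j^{r-1}$. She never bids again. Couple this play with equilibrium play, so that the first $r-1$ rounds and the other bidders' bids in round $r$ are identical.

Suppose $O_r=1$. In round $r$ she earns the rebate $\beta\sum_j(b_{ij}-q^r_{ij})^+$. The others may now react in any way. Let $H$ be the set she finally wins. Each of her winning bids was either standing after round $r-1$ or placed in round $r$. So these bids total at most $p^{r-1}(S_i^{r-1})+b_i(H\cap S_i)$. By monotonicity and~\eqref{eq:cover}, her value is at least $v_i(S_i)-b_i(S_i\setminus H)$. Hence her utility is at least
\[
c_i^{r-1}-p^{r-1}(S_i^{r-1})+O_r\cdot\Big(v_i(S_i)-b_i(\Omega)+\beta\sum_j(b_{ij}-q^r_{ij})^+\Big).
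\]
This bound also holds if $O_r=0$, since then the auction has closed and her value is non-negative.

By the equilibrium condition, $U_i$ is at least the expectation of the bound. Sum over $i$. The left side becomes $W-\Rev$. On the right, the first two terms sum to $-\Pi^{r-1}$, and $\E[\Pi^{r-1}]\le\Rev$ by Observation~\ref{obs:revenue}. \qed
\end{proof}

\subsection{A Price Discovery Guarantee}\label{sec:discovery}

We would like each bidder to bid a cover of her set in the optimal allocation. She does not know this set, so she will sample it from her posterior. The difficulty is that a sampled set may be far more expensive than the true one.

The next lemma treats one item and one price level. In the application, $Z$ indicates that the cover of the true set reaches this level, $X_r$ is the bidder's belief that it does, and $L_r$ indicates that the price is still below the level.

\begin{lemma}\label{lem:martingale}
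Let $\F^0\subseteq\dots\subseteq\F^N$ be a filtration, let $Z$ be a $\{0,1\}$-valued random variable, and put $X_r=\E[Z\mid\F^r]$. Let $1=L_0\ge\dots\ge L_N$ and $O_1\ge\dots\ge O_N$ be $\{0,1\}$-valued, where $L_r$ is $\F^r$-measurable and $O_r$ is $\F^{r-1}$-measurable. Then, for $0<\delta\le1$,
\[
\frac1N\sum_{r=1}^N\E[O_rL_rX_{r-1}]\ \ge\ \delta^{1/N}\cdot\E[O_NL_NZ]-\frac\delta N\cdot\Pr[L_N=0].
\]
\end{lemma}
\begin{proof}
Put $Y_r=\max(X_r,\delta)$. Fix $r$ and let $A=\one[X_{r-1}\ge\delta]$. If $A=1$ then $X_{r-1}=Y_{r-1}$. Since $X_r\le Y_r$, we obtain
\[
\E[AO_rL_rX_{r-1}]\ \ge\ \E\Big[AO_rL_rX_r\frac{Y_{r-1}}{Y_r}\Big]\ =\ \E\Big[AO_rL_rZ\frac{Y_{r-1}}{Y_r}\Big].
\]
The equality follows by conditioning on $\F^r$. If $A=0$ then $X_{r-1}<\delta$ and $Y_{r-1}=\delta\le Y_r$. Thus
\begin{align*}
\E[(1-A)O_rL_rX_{r-1}]+\delta\,\E[L_{r-1}-L_r]
&\ \ge\ \E[(1-A)O_rL_{r-1}X_{r-1}]\\
&\ =\ \E[(1-A)O_rL_{r-1}Z]\\
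&\ \ge\ \E\Big[(1-A)O_rL_rZ\frac{Y_{r-1}}{Y_r}\Big].
\end{align*}
Here the equality follows by conditioning on $\F^{r-1}$. Adding the two bounds, and using $O_rL_r\ge O_NL_N$, gives
\[
\E[O_rL_rX_{r-1}]\ \ge\ \E\Big[O_NL_NZ\frac{Y_{r-1}}{Y_r}\Big]-\delta\,\E[L_{r-1}-L_r].
\]
Now average over $r$. The last terms telescope to $\frac{\delta}{N}\Pr[L_N=0]$. By the inequality of arithmetic and geometric means,
\[
\frac1N\sum_{r=1}^N\frac{Y_{r-1}}{Y_r}\ \ge\ \Big(\frac{Y_0}{Y_N}\Big)^{1/N}\ \ge\ \delta^{1/N}.
\]
The lemma follows. \qed
\end{proof}

For each type profile $\theta$, fix \emph{target sets} $S_1^*,\dots,S_n^*$. They need not be disjoint. Fix also a cover $b_i^*$ of $S_i^*$ for $v_i$, with $b_i^*(\Omega)\le k\,v_i(S_i^*)$. Put
\[
V=\E\Big[\sum_iv_i(S_i^*)\Big],\qquad C=\E\Big[\sum_ib_i^*(\Omega)\Big],\qquad\text{so that } V\le C\le kV.
\]

\begin{lemma}\label{lem:discovery}
For every integer $N\ge1$,
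\[
W\ \ge\ V-C+\beta\, n^{-1/N}\cdot\E\Big[O_N\sum_i\big(b_i^*(\Omega)-p^T(S_i^*)\big)\Big]-\frac{\beta P}{N}.
\]
\end{lemma}
\begin{proof}
Fix $r\le N$. Let bidder $i$ draw $(S_i,b_i)$ from the conditional distribution of $(S_i^*,b_i^*)$ given $\F_i^{r-1}$. She knows $v_i$, so $b_i$ is a cover of $S_i$ for her true valuation. Moreover, $v_i(S_i)-b_i(\Omega)$ is non-positive and has the same distribution as $v_i(S_i^*)-b_i^*(\Omega)$. If round $r$ takes place then $q^r_{ij}\le p^r_j$. So Lemma~\ref{lem:deviation} gives
\begin{equation}\label{eq:G}
W\ \ge\ V-C+\beta\sum_{i,j}G^r_{ij},\qquad\text{where } G^r_{ij}=\E\big[O_r\,(b_{ij}-p_j^r)^+\big].
\end{equation}

Fix $i$ and $j$. For a price level $y>0$, define
\[
Z(y)=\one[y\le b^*_{ij}],\qquad X_r(y)=\E[Z(y)\mid\F_i^r],\qquad L_r(y)=\one[y>p_j^r].
\]
Prices start at zero, never fall, and are observed by $i$. So the hypotheses of Lemma~\ref{lem:martingale} hold. Given the types and the entire equilibrium play, the sample drawn for round $r$ has $y\le b_{ij}$ with probability $X_{r-1}(y)$. Therefore
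\[
G^r_{ij}\ =\ \int_0^\infty\E[O_rL_r(y)X_{r-1}(y)]\,dy .
\]
Apply Lemma~\ref{lem:martingale} with $\delta=1/n$ and integrate over $y$. This yields
\[
\frac1N\sum_{r=1}^NG^r_{ij}\ \ge\ n^{-1/N}\cdot\E\big[O_N\,(b^*_{ij}-p_j^N)^+\big]-\frac{\E[p_j^N]}{nN}.
\]
Since $p^N\le p^T$, we have $\sum_j(b^*_{ij}-p_j^N)^+\ge b_i^*(\Omega)-p^T(S_i^*)$. For the same reason, the subtracted terms sum over $i$ and $j$ to at most $P/N$. Averaging~\eqref{eq:G} over $r$ completes the proof. \qed
\end{proof}

The bidder does not deviate until round $r$. Everything she learns, she learns on the equilibrium path, before anyone has a reason to punish her.

\subsection{A Welfare Guarantee}\label{sec:welfare}

\begin{lemma}\label{lem:master}
Suppose that valuations are $k$-coverable, and that each item always lies in at most $K$ target sets, where $K\ge1$. Then
\[
W+\beta KP\ \ge\ \Big(1-k\tau-\frac{k\beta\ln n}{R}\Big)\cdot V .
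\]
\end{lemma}
\begin{proof}
If $R=1$ then the right side is non-positive, as $\ln n\ge1$. So let $R\ge2$ and put $\rho=n^{-1/R}$. Apply Lemma~\ref{lem:discovery} with $N=R$. The closing rule ensures that $O_R=1$. Thus
\[
W+\beta\Big(\rho K+\frac1R\Big)P\ \ge\ V-(1-\beta\rho)\,C\ \ge\ \big(1-k(1-\beta\rho)\big)\,V .
\]
We have $(1-\frac1R)^R\ge\frac14\ge\frac1n$. So $\rho+\frac1R\le1$, and hence $\rho K+\frac1R\le K$. Finally,
$1-\beta\rho=\tau+\beta(1-\rho)\le\tau+\beta\ln n/R$. \qed
\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm:main}.}
Let the target sets form an optimal allocation, so that $K=1$ and $V=\OPT$. By~\eqref{eq:WP}, we have $W+\beta P\le W+\beta W/\tau=W/\tau$. Now apply Lemma~\ref{lem:master}. \qed
\medskip

We make two remarks. First, the proof works with covers for any $k$-coverable $\tilde v_i\le v_i$ that is determined by $v_i$, and then compares $W$ with the optimal welfare of the $\tilde v_i$. Every subadditive valuation is within a factor $O(\log m)$ of an XOS valuation beneath it~\cite{BR11}. So subadditive valuations have welfare ratio $O(\log m)$ when $\tau=\frac12$ and $R\ge4\ln n$.

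Second, with independent types no minimum length is needed. Apply Lemma~\ref{lem:deviation} with $r=1$ and the sample used in Lemma~\ref{lem:discovery}. The set $S_i$ is now independent of $q_i^1$, so
\[
\sum_i\E[q_i^1(S_i)]\ =\ \sum_{i,j}\Pr[j\in S_i^*]\cdot\E[q^1_{ij}]\ \le\ P .
\]
Hence $W\ge V-\tau C-\beta P$, and $W\ge\tau(1-k\tau)\cdot\OPT$ for every $R$.

\subsection{Tightness of the Welfare Guarantee}\label{sec:tight}

Both of our lower bounds use the same device. All bids are public, and we prescribe a path of play. One bidder, the \emph{enforcer}, has zero valuation, knows all the types, and makes no bid on the path. Suppose another bidder $i$ is the first to leave the path, in round $r$, and the auction remains open. The enforcer chooses $H\subseteq S_i^r$ to minimize $v_i(H)-p^r(H)$. In round $r+1$, she bids $M$ on every item outside $H$ whose price is below $M$.

In both examples, once the path has been left, the remaining bidders never bid on an item with a positive price. In particular, the enforcer cannot gain by leaving the path herself, as she would have to pay for every item on which she earned a rebate.

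\begin{lemma}\label{lem:punish}
(i) The deviating bidder $i$ obtains utility at most $c_i^r+\min_{H\subseteq S_i^r}\big(v_i(H)-p^r(H)\big)$.\\
(ii) Suppose also that $v_i$ is additive with item values $a_j$, that $S_i^r$ contains every item on which she has earned a rebate by round $r$, and that $q^t_{ij}\ge g$ for all $j$ and all $t\le r$. Then her utility is at most $\beta\sum_j(a_j-g)^+$.
\end{lemma}
\begin{proof}
(i) She keeps the set $H$ chosen by the enforcer. Raising her own bids on $H$ costs more than it earns. She earns no further rebate outside $H$, and any item she wins there costs $M\ge v_i(\Omega)$.

(ii) Her rebates on an item $j\in S_i^r$ total at most $\beta(p_j^r-g)$. Evaluate the bound in (i) at $H=\{j\in S_i^r:p_j^r>a_j\}$. Item $j$ contributes at most $\beta(p_j^r-g)-(p_j^r-a_j)^+\le\beta(a_j-g)^+$. \qed
\end{proof}

To verify an equilibrium, it suffices to check that no bidder gains from a first departure at any information set on the path. A departure that closes the auction at once consists of omitting prescribed bids. In both examples this only forfeits the payoff from the bidder's remaining prescribed bids, which is non-negative in expectation. So we need only consider departures covered by Lemma~\ref{lem:punish}.

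\medskip
\noindent\textit{Proof of Theorem~\ref{thm:tight}.}
There are $k$ items. Let $h$ be the least positive multiple of $\epsilon$ with $\beta kh\ge1-k\tau$. Besides the enforcer, there are three bidders, who know only their own valuations. The \emph{package bidder} has value $1$ for $\Omega$ and $0$ for every other set. The \emph{speculator} has zero valuation. The \emph{collector} is additive. With probability $\tau$ she is \emph{active} and values each item at $h+\epsilon$; otherwise she has zero valuation.

On the path, the speculator bids $h$ on every item in round $1$. An active collector bids $h+\epsilon$ on every item in round $2$, provided that round $1$ went as prescribed. There are no other bids.

The speculator earns the rebate $\beta kh$, and pays $kh$ with probability $\beta$. So her expected utility is $0$. A departure in round $1$ gives at most $0$, by Lemma~\ref{lem:punish}(ii) with $g=0$. A departure in a round $r\ge2$ does not affect the collector's bid. Her extra bids leave $c_i^r-p^r(S_i^r)$ unchanged if they lose, and lower it if they win. So she cannot gain, by Lemma~\ref{lem:punish}(i).

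The collector faces $q^t_{ij}\ge h$ in every round. By Lemma~\ref{lem:punish}(ii), a departure gives her at most $\beta k\epsilon$ if she is active, and at most $0$ if not. These are her utilities on the path.

The package bidder also faces $q^t_{ij}\ge h$. Suppose she departs with bids $b$. If she does not become the provisional winner of every item, then taking $H=S_i^r$ shows that her utility is at most $0$. Otherwise, let $x$ be her smallest bid. Take $H$ to be either $\Omega$, or $\Omega$ without an item on which she bid $x$. Her utility is then at most
\[
\min(1,x)-\tau\, b(\Omega)-\beta kh\ \le\ \min(1,x)-k\tau x-\beta kh\ \le\ (1-k\tau)^+-\beta kh\ \le\ 0 .
\]

So we have an equilibrium, with $W=\tau k(h+\epsilon)$ and $\OPT\ge1$. If $k\tau\ge1$ then $h=\epsilon$ and $W\to0$. If $k\tau<1$ then $W\to\tau(1-k\tau)/(1-\tau)$. In this case $1-\tau>1-\frac1k$ and $\tau(1-k\tau)\le\frac1{4k}$, which gives the comparison with $4k-4$. \qed

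\section{Guarantees with Fewer Rounds}\label{sec:rounds}

We now prove Theorem~\ref{thm:rounds}. In this section, valuations are XOS and $\tau=\beta=\frac12$. The upper bound rests upon a dichotomy. If the auction runs for a long time then prices are discovered. If it ends soon after round $R$, then a bidder has a fair chance of guessing the final round, in which nobody else bids.

\begin{lemma}\label{lem:upper}
If $Q$ is a positive integer with $n\le Q^{R+Q}$, then every equilibrium has $\OPT\le(4Q+4)\cdot W$.
\end{lemma}
\begin{proof}
Let the target sets form an optimal allocation. Since $k=1$, we have $b_i^*(\Omega)=v_i(S_i^*)$ and $C=V$. Put $D=\sum_iv_i(S_i^*)-p^T(\Omega)$ and $N=R+Q$. Lemma~\ref{lem:discovery} gives
\begin{equation}\label{eq:long}
\E\big[\one[T\ge N]\cdot D\big]\ \le\ n^{1/N}\Big(2W+\frac PN\Big)\ \le\ 2QW+P .
\end{equation}

Next, fix $r$ with $R\le r<N$. Apply Lemma~\ref{lem:deviation}, where $S_i$ maximizes $v_i(S)-p^{r-1}(S)$ and $b_i(\Omega)=v_i(S_i)$. The quantity inside each expectation is non-negative. If $T=r$ then $q_i^r=p^{r-1}=p^T$, and so
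\[
\sum_j(b_{ij}-q^r_{ij})^+\ \ge\ v_i(S_i)-p^T(S_i)\ \ge\ v_i(S_i^*)-p^T(S_i^*).
\]
Hence $\E[\one[T=r]\cdot D]\le2W$. Add these $Q$ inequalities to~\eqref{eq:long}. As $T\ge R$, we obtain $\OPT-P\le4QW+P$. Finally, $P\le2W$ by~\eqref{eq:WP}. \qed
\end{proof}

\subsection{Tightness of the Guarantees}

We hide each bidder's optimal item amongst common decoys, as in the one-round lower bound of~\cite{DNO14}. Here the decoys are revealed gradually, and at unpredictable times.

\begin{lemma}\label{lem:lower}
If $Q\ge3$ is an integer with $n\ge Q^{R+Q}$, then there is an equilibrium with additive and unit-demand bidders in which $\OPT\ge\frac Q4\cdot W$.
\end{lemma}
\begin{proof}
Let $1/\epsilon$ be an integer and put $\ell=R+Q-3$.

\paragraph{The instance.}
There are $n-2$ \emph{regular} bidders, a \emph{spoiler} and an enforcer. There are $Q^\ell-1$ \emph{decoys}, listed in a fixed order, and one \emph{private} item for each regular bidder. The names of the items are permuted uniformly at random. The \emph{candidates} of a regular bidder are the decoys and her private item. She has value $1$ for any set that contains a candidate, and $0$ for other sets. Her type is just the set of names of her $Q^\ell$ candidates. A candidate is \emph{free} if its price is zero.

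A schedule is drawn independently of the names. Each round $r<R$ is independently \emph{idle} with probability $1/Q$, and otherwise \emph{busy}. An independent integer $J$ is uniform on $\{R,\dots,R+Q-1\}$. The rounds $r$ with $R\le r\le\min(J-1,\ell)$ are busy. If $J\le\ell$ then round $J$ is idle. If $J>\ell$, which has probability $2/Q$, we call the schedule \emph{long}.

The spoiler knows the names and the schedule. She bids only in busy rounds, and only while play is on the path. In a busy round $r<\ell$, she bids $2$ on the next decoys in the list, taking enough of them to divide each regular bidder's number of free candidates by $Q$. If round $\ell$ is busy, she bids $2$ on all remaining decoys. So every busy round leaves at most a $1/Q$ fraction of the free candidates. The spoiler is additive, with value $2$ for each decoy that she is scheduled to buy and $0$ for other items.

A regular bidder bids only when she has exactly one free candidate, and then she bids $\epsilon$ on it. On the path, this happens only in round $\ell+1$ of a long schedule. For any other schedule, the auction closes in round $J$.

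\paragraph{The equilibrium conditions.}
The spoiler earns $1$ for each scheduled decoy. By Lemma~\ref{lem:punish}(ii) with $g=0$, she cannot do better.

Consider a regular bidder on the path, at the start of a round $r\le\ell$. Let $\gamma$ be the conditional probability that this round is idle. Then $\gamma=1/Q$ if $r<R$, and $\gamma=1/(R+Q-r)$ if $r\ge R$. In both cases $\gamma\ge1/Q$, and the conditional probability of a long schedule is $2\gamma$. So staying on the path gives her $2\gamma(1-\epsilon/2)\ge\gamma$.

Suppose she bids instead. Let $s$ be the sum of those of her bids that are below $2$ and are placed on free candidates. We apply Lemma~\ref{lem:punish}(i), noting that her rebate on an item is at most half of her bid.
\begin{itemize}
\item If the round is idle, she wins every item she bids on. Taking $H=S_i^r$, her utility is at most $1-s/2$.
\item If the round is busy and she wins some item with a bid of at least $2$, then the same choice of $H$ bounds her utility by $0$.
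\item If the round is busy and she wins no such item, let $H$ consist of the non-candidates in $S_i^r$. Her utility is at most half of her bids on the candidates she wins. These bids are counted in $s$, and they are on items that the spoiler has left.
\end{itemize}
Given her information and a busy round, the items that the spoiler leaves form a uniformly random subset of her free candidates, of the prescribed size. Each is left with probability at most $1/Q$. So her expected utility is at most
\[
\gamma\Big(1-\frac s2\Big)+\frac{s}{2Q}\ \le\ \gamma .
\]
From round $\ell+1$ onwards, the path gives her $1-\epsilon/2$. Taking $H=S_i^r$ shows that no departure gives more. Thus we have an equilibrium.

\paragraph{The welfare.}
The private items give $\OPT\ge n-2$. In equilibrium the spoiler has value at most $2Q^\ell$, and the regular bidders are served with probability $2/Q$. As $n-2\ge Q^{\ell+1}$, we obtain $W\le\frac4Q(n-2)$. \qed
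\end{proof}

Let $Q$ be as in Theorem~\ref{thm:rounds}. Its upper bound is Lemma~\ref{lem:upper}. If $Q\ge4$, its lower bound is Lemma~\ref{lem:lower} applied to $Q-1$. If $Q\le3$, the lower bound is trivial. This proves Theorem~\ref{thm:rounds}.

\section{Revenue in Competitive Markets}\label{sec:revenue}

In a competitive market, many different bidders can profit from an underpriced item. The available surplus is then too small to dissuade them all.

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:revenue}.}
For each type profile, take $K$ optimal allocations with disjoint sets of winners. Let $S_i^*$ be the set that bidder $i$ receives in the allocation in which she wins, and let it be empty if there is none. Each item lies in at most $K$ target sets, and $V=K\cdot\OPT$. Lemma~\ref{lem:master} with $k=1$ gives
\[
W+\beta KP\ \ge\ \beta K\Big(1-\frac{\ln n}{R}\Big)\cdot\OPT .
\]
Now $W\le\OPT$ and $\beta K=\sqrt K$. Therefore, by~\eqref{eq:WP},
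\[
\Rev\ \ge\ \tau P\ \ge\ \Big(1-\frac1{\sqrt K}\Big)\Big(1-\frac1{\sqrt K}-\frac{\ln n}{R}\Big)\cdot\OPT\ \ge\ \Big(1-\frac2{\sqrt K}-\frac{\ln n}{R}\Big)\cdot\OPT ,
\]
as required. \qed
\medskip

Since $W\ge\Rev$, all of these equilibria are also nearly efficient when $K$ and $R/\ln n$ are large.

We close with the two practical concerns raised in~\cite{BCV15}. The first is individual rationality. In equilibrium, every type of every bidder has non-negative expected utility. We do not claim this for every outcome: a cover insures a package against later bids, but a rival bid in the same round can still cause a loss. The second is the use of activity rules. The deviations behind Theorems~\ref{thm:main} and~\ref{thm:revenue} place no bid after round $R$. So these theorems survive any activity rule that takes effect after round $R$ and permits a bidder to stop bidding. With independent types, the remark in Section~\ref{sec:welfare} lets the rule take effect after the first round. We leave open which activity rules can be imposed from the start when types are correlated.

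\end{document}
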